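# Half a Pass Is Necessary and Sufficient for Stochastic Gradient Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many component gradients are needed to sample from a smooth log-concave posterior with $N$ data points in dimension $d\le N^{1-\gamma}$. The answer is $\lambda N/(1+\lambda)$, where $\lambda$ is the ratio of gradient variance to curvature at the mode. For a well-specified model this is $N/2$. Given any larger fraction of a pass, and $O(K/\gamma)$ bounded derivatives, our algorithm has error at most $N^{-K}$ in total variation and Wasserstein distance on every admissible dataset. The remaining data are never read. For every smaller fraction we find the asymptotically exact minimax error, which is comparable to the spread of the posterior. The result reaches dimensions far beyond the range of the Laplace approximation, and it fails at $d=N$. The proof converts subsampling noise into Gaussian noise by means of random weights that carry negative variance.

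## 1 Introduction

A stochastic gradient sampler has two sources of randomness. One is injected on purpose, to give the output the spread of the posterior. The other comes from subsampling the data, and is usually treated as an error. Stochastic gradient Langevin dynamics (SGLD) controls this error with small steps [17], and variance-reduced methods control it with stored gradients [2, 4, 8].

Chatterji, Flammarion, Ma, Bartlett and Jordan [5] compared these methods in the tall-data regime $N\gg d$, where the posterior has spread $\sqrt{d/N}$. They found two regimes. If an error larger than this spread is acceptable, SGLD needs less than one pass over the data. For smaller errors variance reduction is preferable, and each variance-reduced method begins with a full pass. They closed by asking for connections to single-pass methods and for lower bounds.

Later work reached high accuracy with $\tilde O(N+\kappa\sqrt{Nd})$ component queries, where $\kappa$ is the condition number [7, 12]. For well-conditioned tall data this is a polylogarithmic number of passes. The optimal finite-sum complexity is listed as open in [7]. Lower bounds of order $N$ are known for subsampling Markov chains [10], and there are lower bounds for general stochastic oracles [6, 7, 14]. These results do not say whether an accurate posterior sample requires reading all the data.

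A classical fact suggests that it may not. An estimator computed on a random half of the data fluctuates around the full-data estimator by one standard error [9, 18]. In a well-specified model of fixed dimension, it therefore resembles a posterior draw. This argument passes through two Gaussian approximations, one for the subsample and one for the posterior, and inherits their errors. It also breaks down in high dimension, since the Laplace approximation in general needs $d^2\ll N$ [11]. Bardenet, Doucet and Holmes [3] observed that their subsampling methods likewise performed well only when the posterior was nearly Gaussian.

We show that neither approximation is needed. For example, in a smooth well-specified location model with $d=N^{0.99}$ and $N$ large, $0.51N$ gradient evaluations produce a sample within $N^{-100}$ of the full-data posterior. In the Gaussian location model, every algorithm that reads $0.49N$ points has worst-case total variation error tending to one.

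### Main Contributions

We prove a sharp threshold at $\lambda/(1+\lambda)$ passes (Theorems 4.1 and 4.2). More precisely, for $N^{-K}\le\epsilon=O(\sqrt{d/N})$, the minimax number of gradient evaluations needed for Wasserstein accuracy $\epsilon$ is

$$
T(\epsilon)=(1+o(1))\,\frac{\lambda N}{\lambda+\big(1+\epsilon\sqrt{N/d}\,\big)^2}.\tag{1}
$$

This formula joins the two regimes of [5]. We also give a lower bound for each individual well-specified model, find the threshold for several independent draws, and show that the threshold changes at $d=N$.

The main tool is a procedure that outputs a polynomial function of the full dataset plus Gaussian noise while reading only a subsample (Sec. 3). Reducing the injected noise to compensate for gradient variance is an established idea [1, 16], which corrects two moments. Our weights correct any fixed number of moments at an arbitrarily small extra cost in data, and a recursion extends the correction to nonlinear statistics.

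## 2 Preliminaries

The target is $p^*\propto e^{-f}$ on $\mathbb R^d$, with mode $x^*$. Any prior is shared equally among the components of $f$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a linear or multilinear map. Set

$$
H=\nabla^2f(x^*),\qquad J=\sum_{i=1}^N\nabla f_i(x^*)\nabla f_i(x^*)^\top .
$$

**Assumptions on $f$:** The constants $A\ge1$, $\lambda>0$, $\gamma\in(0,1)$ and $r\ge3$ are fixed. The dimension $d$ and a parameter $\Lambda\ge1$ may grow with $N$. All are known to the algorithm.

- **(A1) Sum-decomposable:** $f=\sum_{i=1}^Nf_i$, with $f_i\in C^r$ and $0\preceq\nabla^2f_i\preceq A\Lambda^2I$.
- **(A2) Strong convexity:** $\nabla^2f\succeq NI$ on a known closed convex set $\mathcal X$. This set has diameter at most $AN$ and contains the ball of radius $1/A$ about $x^*$.
- **(A3) Smoothness:** For all $x$, all $2\le k\le r$ and all unit vectors $h_1,\dots,h_k$,
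$$\frac1N\sum_{i=1}^N\big(\nabla^kf_i(x)[h_1,\dots,h_k]\big)^2\le A^2\Lambda^{2k-4}.$$
- **(A4) Gradient variance:** $J\preceq\lambda H$, and $|\nabla f_i(x^*)|^2\le AN^{1-\gamma}$ for every $i$.
- **(A5) Tall data:** $\Lambda^2d\le AN^{1-\gamma}$.

We call such an $f$ *admissible*. The constant in (A2) is a choice of scale for $x$.

The case $\Lambda=1$ is the tall-data scaling of [5], extended to higher derivatives. A typical example is a location model $f_i(x)=\psi(z_i-x)$, where $\psi$ is strongly convex with bounded derivatives of orders $2$ to $r$. Logistic regression with Gaussian covariates and a bounded parameter has $\Lambda^2\asymp d+\log N$, so there (A5) permits $d$ up to order $N^{(1-\gamma)/2}$.

In a regular well-specified model, $J/N$ and $H/N$ both estimate the Fisher information. Any $\lambda>1$ can then be used for large $N$.

**Distances:** We write $\mathrm{TV}$ for total variation distance, and $W_2^2(\mu,\nu)=\inf\mathbb E|X-Y|^2$, with the infimum over couplings of $\mu$ and $\nu$. The data are fixed. The law $p$ of the output is taken over all the randomness of the algorithm, including its choice of which data to read.

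**Queries:** A query returns one gradient $\nabla f_i(x)$. Arithmetic is exact. Our lower bounds hold even if a query reveals the whole function $f_i$.

Throughout, $Z,Z',Z_1,\dots$ denote independent $\mathcal N(0,I_d)$ vectors.

## 3 Variance Cancellation Techniques

Given a target exponent $K\ge1$, set

$$
\eta=N^{-\gamma/14},\qquad \epsilon_0=N^{-4K-9},\qquad n=\lceil14(4K+10)/\gamma\rceil,\qquad r=n+2.\tag{2}
$$

Then $\eta^n\le\epsilon_0/N$.

### 3.1 Weights with Negative Variance

We first want to sample from $\mathcal N(\sum_iv_i,I)$ while reading only some of the vectors $v_i$. We give $v_i$ a random weight $c_i$ in the mean, and subtract $a_iv_iv_i^\top$ from the covariance. If $(c_i,a_i)=(0,0)$, then $v_i$ is not needed.

Define polynomials $P_k$ by

$$
e^{cz-az^2/2}=\sum_{k\ge0}P_k(c,a)\,z^k/k!.
$$

A *weight law* is a finitely supported law of $(c,a)\in\mathbb R\times[0,\infty)$ such that

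$$
\mathbb E\,P_k(c,a)=1\qquad\text{for }1\le k\le n.\tag{3}
$$

Formally, (3) says that $c$ plus a Gaussian of variance $-a$ has the same first $n$ moments as the constant $1$. The *rate* of the law is $\mathbb P((c,a)\ne(0,0))$. It has *size* $t\ge1$ if $|c|\le t$ and $a\le t^2$ always.

> **Algorithm 1: $\mathrm{Linear}(v_1,\dots,v_N)$**
>
> 1. Draw independent pairs $(c_i,a_i)$ from a weight law.
> 2. Return $\sum_ic_iv_i+\big(I-\sum_ia_iv_iv_i^\top\big)_+^{1/2}Z$, where $(\cdot)_+$ is the positive part of a symmetric matrix.

The first two equations in (3) give $\mathbb Ec=1$ and $\mathbb Ea=\mathbb Ec^2-1$. At rate $\alpha$, Cauchy–Schwarz forces $\mathbb Ea\ge(1-\alpha)/\alpha$. Lemma A.1 shows that this value can be approached while satisfying all of (3).

If $\sum_iv_iv_i^\top\preceq\lambda I$ and each $v_i$ is small, the covariance in Algorithm 1 therefore stays positive when

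$$
\rho(\alpha):=\lambda\,\frac{1-\alpha}{\alpha}<1,\qquad\text{that is, when}\quad \alpha>\frac{\lambda}{1+\lambda}.
$$

We use two weight laws. The *main* law has rate below $\alpha$, constant size, and $\lambda\,\mathbb Ea<1$. The *sparse* law has rate $O(\eta)$ and size $O(1/\eta)$.

### 3.2 Polynomial Statistics

Now let $u=\sum_iu_i$ lie in a normed space $E$, and let $G:E\to\mathbb R^d$ be a polynomial map with small coefficients. We want to sample from $\mathcal N(G(u),I)$.

Write $G(w)=G_0+B(w)w$, where $B(w):E\to\mathbb R^d$ is obtained by leaving one argument of each nonconstant term open. Applying Algorithm 1 to the vectors $B(u)u_i$ would remove one occurrence of $u$. We cannot do this directly, because $B(u)$ is unknown. However, the resulting mean has lower degree in $u$, and the covariance correction is quadratically small. Both can be simulated recursively. The integer $\ell$ below records how small $G$ is.

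> **Algorithm 2: $\mathrm{Poly}(G,\ell)$**
>
> 1. If $\ell\ge n$, return $Z$. Otherwise, if $G$ is constant, return $G+Z$.
> 2. Draw fresh sparse weights $(c_i,a_i)$. Set $\hat u=\sum_ic_iu_i$ and $S(w)=\sum_ia_i\,(B(w)u_i)(B(w)u_i)^\top$.
> 3. Draw $Z$. Form the polynomial maps $G'(w)=\sqrt3\,B(w)\hat u$ and $G''(w)=\sum_{j=1}^n\binom{1/2}{j}(-3S(w))^jZ$.
> 4. Return $G_0+\big(Z+\mathrm{Poly}(G',\ell)+\mathrm{Poly}(G'',\ell+1)\big)/\sqrt3$.

### 3.3 Half-Pass Monte Carlo

A pilot stage uses $o(N)$ queries to find a rough mode $x_0$ and a rough Hessian $\hat H$ (Appendix B). Put $F_i(y)=f_i(x_0+\hat H^{-1/2}y)$ and $F=\sum_iF_i$. Let $g_i=\nabla F_i(0)$ and $g=\sum_ig_i$. We represent the $i$-th data point by its Taylor coefficients,

$$
u_i=\big(g_i,\ \nabla^2F_i(0)-I/N,\ \nabla^3F_i(0),\dots,\nabla^{r-1}F_i(0)\big),\qquad u=\sum_iu_i .
$$

Let $E$ be the space of such tuples $w=(w^{(1)},\dots,w^{(r-1)})$.

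Next we solve Hamiltonian Monte Carlo by Picard iteration, a device used in [13]. This expresses a draw from $e^{-F}$, up to a negligible error, as

$$
-g+Z+G(u,Z),\tag{4}
$$

where $G$ is a small random polynomial map (Lemma D.1).

We split $Z$ into independent parts with standard deviations $\sigma_j=\eta^j$ for $1\le j\le n$, and $\sigma_0=(1-\sum_{j=1}^n\sigma_j^2)^{1/2}$. The largest part absorbs the noise from subsampling $g$. Each later part absorbs the noise from computing the nonlinear effect of the part before it.

> **Algorithm 3: Half-Pass Monte Carlo**
>
> 1. Run the pilot stage, and draw the polynomial map $G$ of Lemma D.1.
> 2. Using the main law, set $y_0=\sigma_0\,\mathrm{Linear}(-g_1/\sigma_0,\dots,-g_N/\sigma_0)$.
> 3. Define $s_0(w)=y_0+w^{(1)}$ and $\Gamma_{-1}(w)=0$.
> 4. For $j=1,\dots,n$:
>    - define $\Gamma_{j-1}(w)=G(w,s_{j-1}(w))$ and $M_j=(\Gamma_{j-1}-\Gamma_{j-2})/\sigma_j$;
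>    - draw $y_j=\mathrm{Poly}(M_j,3)$;
>    - define $s_j(w)=s_{j-1}(w)+\sigma_j(y_j-M_j(w))$.
> 5. Set $Y=y_0+\sum_{j=1}^n\sigma_jy_j$. Return the projection of $x_0+\hat H^{-1/2}(Y+\sqrt{\epsilon_0}\,Z')$ onto $\mathcal X$.

If $\hat H$ is not positive definite, or the budget of $\alpha N$ queries would be exceeded, the algorithm returns a fixed point of $\mathcal X$. Polynomials are stored symbolically, so no high-order tensor is formed.

## 4 Convergence results

**Theorem 4.1.** *Fix $K\ge1$ and $\gamma\in(0,1)$, and let $r$ be as in (2). Fix $A$, $\lambda$ and $\alpha\in(\lambda/(1+\lambda),1)$. For all sufficiently large $N$ and every admissible $f$, Algorithm 3 makes at most $\alpha N$ gradient queries, and its output law satisfies*

$$
\mathrm{TV}(p,p^*)\le N^{-K},\qquad W_2(p,p^*)\le N^{-K}.
$$

All but $o(N)$ of the queries are made at the single point $x_0$. The remaining work consists of $O(Nd^2)$ arithmetic operations, two matrix square roots, and projections onto $\mathcal X$. The next theorem shows that the threshold is sharp and describes what is possible below it.

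**Theorem 4.2.** *Fix $\alpha\in(0,1)$, let $r$ be as in (2), and let $d=o(N^{1-\gamma})$ satisfy (A5). Over algorithms that make at most $\alpha N$ queries,*

$$
\inf_{\mathrm{alg}}\ \sup_{f\ \mathrm{admissible}}W_2(p,p^*)=\sqrt{\frac dN}\,\Big(\big(\sqrt{\rho(\alpha)}-1\big)_++o(1)\Big).
$$

*If $\alpha<\lambda/(1+\lambda)$, the minimax total variation error is bounded away from zero. It tends to one if $d\to\infty$.*

Solving for $\alpha$, and using Theorem 4.1 when $\epsilon=o(\sqrt{d/N})$, gives (1). The lower bounds are elementary, and the substance of the theorem is that they are attained. The same obstruction is present in each well-specified model.

**Theorem 4.3.** *Let $\theta$ be drawn from a prior with finite second moment, and let $z_1,\dots,z_N$ be i.i.d. given $\theta$. Let $p^*$ be the posterior, and put $\mathcal R_T=\mathbb E|\theta-\mathbb E[\theta\mid z_1,\dots,z_T]|^2$. Every algorithm that reads at most $T\le N$ data points satisfies*

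$$
\big(\mathbb E\,W_2^2(p,p^*)\big)^{1/2}\ge\sqrt{\mathcal R_T-\mathcal R_N}-\sqrt{\mathcal R_N}.
$$

Suppose $\mathcal R_{\lfloor\alpha N\rfloor}/\mathcal R_N\to1/\alpha$, as in regular parametric models. The bound then equals $\sqrt{\mathcal R_N}\,(\sqrt{(1-\alpha)/\alpha}-1+o(1))$. It reflects the familiar fact that a posterior draw has twice the Bayes risk of the posterior mean. By Theorem 4.1, this factor of two is the only obstruction under our assumptions.

**Corollary 4.4.** *Fix $k\ge1$. In the settings of Theorems 4.1 and 4.2, the threshold for sampling from $(p^*)^{\otimes k}$ in total variation is $k\lambda/(1+k\lambda)$ passes.*

Finally, some restriction like (A5) is necessary.

**Proposition 4.5.** *For $d=N$ there is a family of quadratic sums with $\nabla^2f_i=I$ and $J\preceq H$ on which every algorithm making at most $0.68N$ queries has worst-case total variation error tending to one.*

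**Comparison of Methods.** Table 1 compares query counts for $\Lambda=1$, bounded condition number, and $N^{-K}\le\epsilon=O(\sqrt{d/N})$. The earlier bounds require fewer derivatives than ours.

*Table 1: Component queries needed for accuracy $\epsilon$ in $W_2$.*

| Algorithm | Queries |
|---|---|
| SGLD, as tabulated in [5] | $\tilde O(d/\epsilon^2)$ |
| SAGA Langevin [5] | $\tilde O(N+\sqrt d/\epsilon)$ |
| Control-variate underdamped Langevin [5] | $\tilde O(N+(d/N)^{3/2}/\epsilon^3)$ |
| Variance-reduced proximal samplers [7, 12] | $\tilde O(N)$ |
| This paper, upper and lower bound | $(1+o(1))\,\lambda N\big/\big(\lambda+(1+\epsilon\sqrt{N/d})^2\big)$ |

When $\epsilon$ is a large multiple of $\sqrt{d/N}$, the last row is close to $\lambda d/\epsilon^2$, which is the SGLD rate. As $\epsilon$ decreases, it levels off strictly below one pass.

Optimization behaves differently. By (10) in Appendix E, locating the mode to accuracy $o(\sqrt{d/N})$ requires $(1-o(1))N$ data points. An accurate posterior draw thus needs less data than an accurate posterior mode.

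## 5 Conclusions

For smooth tall-data problems, the cost of one posterior sample is $\lambda/(1+\lambda)$ passes, at every inverse-polynomial accuracy that is small relative to the spread of the posterior. At the threshold, subsampling supplies all the randomness of the sample in the noisiest direction.

Our results are asymptotic. The constants in the $o(N)$ term grow very quickly with $K/\gamma$, and we do not claim that Algorithm 3 is practical. We leave open whether a Lipschitz Hessian suffices, whether logistic regression can be handled for $\sqrt N\ll d\ll N$, and what the threshold is when $d/N$ tends to a positive constant.

# Appendix

**Organization of the Appendix.** Appendix A constructs the weights and analyzes Algorithm 1. Appendix B treats the pilot stage, and Appendix C analyzes Algorithm 2. Appendix D proves Theorem 4.1. Appendix E proves the remaining results.

Implicit constants depend only on $A,\lambda,\gamma,\alpha,K$. A quantity is *negligible* if it is $O(\epsilon_0)$. An event has *overwhelming probability* if it fails with probability $N^{-\omega(1)}$, uniformly over admissible $f$.

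We use two inequalities from [15]. Let $X_i$ be independent, centered, symmetric $d\times d$ matrices.

- *Bernstein:* if $\|X_i\|\le b$, then $\mathbb P(\|\sum X_i\|\ge t)\le2d\exp\big(-t^2/(2\|\sum\mathbb EX_i^2\|+2bt/3)\big)$.
- *Hoeffding:* if $X_i^2\preceq V_i$ for deterministic $V_i$, then $\mathbb P(\|\sum X_i\|\ge t)\le2d\exp\big(-t^2/(8\|\sum V_i\|)\big)$.

By symmetric dilation, the second also applies to vectors, with scalar bounds $|X_i|^2\le V_i$ and with $d+1$ in place of $d$.

## A Weights and Linear Statistics

**Lemma A.1.** *(i) If $0<\alpha'<1$ and $\bar a>(1-\alpha')/\alpha'$, there is a weight law with rate at most $\alpha'$ and $\mathbb Ea\le\bar a$. (ii) For all small $\eta$, there is a weight law with rate $O(\eta)$ and size $O(1/\eta)$.*

*Proof.* Let $\mathrm{He}_k$ be the monic Hermite polynomials for $\mathcal N(0,1)$. The generating function gives $P_k(tx,t^2)=t^k\mathrm{He}_k(x)$, and $P_k(0,0)=0$ for $k\ge1$. Let $(x_j,\omega_j)_{j=0}^n$ be the Gauss–Hermite quadrature rule for $\mathcal N(0,1)$. Its weights are positive, and it is exact through degree $2n+1$.

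Given $b\in\mathbb R^n$ and $t\ge1$, put $\mu=C_n\max_k|b_k|t^{-k}$. Place at $(tx_j,t^2)$ the mass

$$
\omega_j\Big(\mu+\sum_{k=1}^n\frac{b_k}{t^k\,k!}\,\mathrm{He}_k(x_j)\Big).
$$

These masses are nonnegative if $C_n$ is large enough. By orthogonality, the resulting measure $\nu_{b,t}$ has total mass $\mu$, and

$$
\int P_k\,d\nu_{b,t}=b_k\quad(1\le k\le n),\qquad \int a\,d\nu_{b,t}=t^2\mu .
$$

For (ii), take $b_k=1$ and $t=1/\eta$. Then $\mu=C_n\eta$. Put the remaining mass at $(0,0)$.

For (i), choose $\alpha_0<\alpha'$ with $(1-\alpha_0)/\alpha_0<\bar a$. Place mass $\alpha_0$ at

$$
(c_0,a_0)=\big(1/\alpha_0,\ (1-\alpha_0)/\alpha_0^2\big),
$$

and put $b_k=1-\alpha_0P_k(c_0,a_0)$. Since $P_1=c$ and $P_2=c^2-a$, we have $b_1=b_2=0$. Hence $\nu_{b,t}$ has mass $O(t^{-3})$ and contributes $O(t^{-1})$ to $\mathbb Ea$. Add this measure for a large constant $t$, and put the remaining mass at $(0,0)$. ∎

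**Lemma A.2.** *Use a weight law of size $t$. Suppose that $\mathbb E[a]\sum_iv_iv_i^\top\preceq(1-2\theta)I$ for some $\theta\in(0,1/2)$, and that $t|v_i|\le\beta\le\sqrt\theta/2$ for all $i$. Then the output of Algorithm 1 is within total variation distance*

$$
C_{n,\theta}\,N\beta^{n+1}+2Nd\,e^{-\theta^2/(3\beta^2)}
$$

*of $\mathcal N(\sum_iv_i,I)$.*

*Proof.* We use Lindeberg's replacement argument.

**Step 1:** Let $Y^{(j)}$ be the output when the first $j$ weights are random and the others equal $(1,0)$. Then $Y^{(0)}\sim\mathcal N(\sum_iv_i,I)$, and $Y^{(N)}$ is the actual output.

Condition on the first $j-1$ weights, and set $\Sigma=I-\sum_{i<j}a_iv_iv_i^\top$. Each summand has norm at most $\beta^2$, and their matrix variance is at most $\beta^2$. By Bernstein's inequality, $\Sigma\succeq\theta I$ except with probability $2de^{-\theta^2/(3\beta^2)}$.

**Step 2:** On this event, for some vector $m$, the conditional laws of $Y^{(j-1)}$ and $Y^{(j)}$ are

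$$
\mathcal N(m+v_j,\Sigma)\qquad\text{and}\qquad\mathbb E_{c,a}\,\mathcal N(m+cv_j,\ \Sigma-av_jv_j^\top).
$$

After an affine change of variables, these are product measures that differ in one coordinate. Their distance equals that between $\mathcal N(b,1)$ and $\mathbb E_{c,a}\mathcal N(cb,1-ab^2)$, where $b=|\Sigma^{-1/2}v_j|$. Note that $tb\le\beta/\sqrt\theta\le1/2$.

**Step 3:** The density of $\mathcal N(m',1-s)$ is a smooth $L^1$-valued function on the compact set $|m'|\le1/2$, $0\le s\le1/4$. Since $|c|/t\le1$ and $a/t^2\le1$, the degree-$n$ Taylor expansion of $\mathcal N(cb,1-ab^2)$ in the variable $tb$ has $L^1$ remainder at most $C_n(tb)^{n+1}$.

The coefficients can be read from the characteristic function,

$$
e^{-\xi^2/2}\,e^{\mathrm i\xi bc+\xi^2b^2a/2}=e^{-\xi^2/2}\sum_{k\ge0}P_k(c,a)\frac{(\mathrm i\xi b)^k}{k!}.
$$

By (3), their expectations agree through degree $n$ with the coefficients for $(c,a)=(1,0)$. The two laws in Step 2 therefore differ by at most $C_{n,\theta}\beta^{n+1}$. Summing over $j$ proves the lemma. ∎

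## B The Pilot Stage

Set $R=\sqrt d/\eta^2$. Since $N^{1-\gamma}=\eta^{14}N$, assumption (A5) gives

$$
\Lambda R/\sqrt N=O(\eta^5),\qquad \Lambda=O(\eta^7\sqrt N).\tag{5}
$$

A standard Gaussian vector has norm at most $R$ with overwhelming probability. By (A3) and Cauchy–Schwarz, $\|\nabla^kf\|\le AN\Lambda^{k-2}$ for $2\le k\le r$. Together with (A1), this gives $\sum_i(\nabla^2f_i)^2\preceq A^2\Lambda^2NI$.

**Lemma B.1.** *With $O(\eta N\log^3N)$ queries one can find $x_0\in\mathcal X$ and a symmetric matrix $\hat H$ such that, with overwhelming probability,*

$$
|x_0-x^*|\le R/\sqrt N,\qquad \|\hat H-\nabla^2f(x_0)\|+\|\hat H-H\|=O(\eta^5N).
$$

*Proof.* **Step 1:** Run stochastic gradient descent on $f/N$, projected onto $\mathcal X$, with step $\delta=1/(\eta N)$. For a uniform index $i$, the bound $\operatorname{tr}J\le\lambda ANd$ gives

$$
\mathbb E|\nabla f_i(x)|^2\le2\lambda Ad+2A^2\Lambda^2|x-x^*|^2 .
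$$

Since $2A^2\Lambda^2\delta\le1$ for large $N$, the mean squared errors obey $e_{t+1}\le(1-\delta)e_t+2\lambda Ad\delta^2$. After $\lceil\eta N\log^2N\rceil$ steps, the mean squared error is $O(d\delta)=O(\eta^3R^2/N)$. A run therefore ends within $R/(3\sqrt N)$ of $x^*$ with probability $1-O(\eta^3)$.

Make $\lceil\log N\rceil$ independent runs. With overwhelming probability, more than half succeed. Choose as $x_0$ an endpoint that is within $2R/(3\sqrt N)$ of more than half of the endpoints. It satisfies the first claim.

**Step 2:** Let $\hat H/N$ be the average of $\nabla^2f_i(x_0)$ over $\lceil\eta N/d\rceil$ independent uniform indices. The range and variance parameters in Bernstein's inequality are both $O(\Lambda^2d/(\eta N))=O(\eta^{13})$. Hence $\|\hat H-\nabla^2f(x_0)\|\le\eta^5N$ with overwhelming probability. Also $\|\nabla^2f(x_0)-H\|\le AN\Lambda R/\sqrt N=O(\eta^5N)$.

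Each sampled Hessian can be computed to accuracy $\eta^5$ from $d+1$ gradients by finite differences, and then symmetrized. This uses $O(\eta N)$ queries in total. ∎

From now on we condition on a successful pilot. The $u_i$ are then deterministic, and $\hat H\succeq(1-o(1))NI$. For $2\le k\le r$, all $y$ and all unit vectors $h_j$, (A3) and (5) give

$$
\Big(\sum_i\nabla^kF_i(y)[h_1,\dots,h_k]^2\Big)^{1/2}=O\big(N^{-1/2}(\eta^5/R)^{k-2}\big).\tag{6}
$$

In particular, $\|\nabla^kF\|=O((\eta^5/R)^{k-2})$. We equip $E$ with the norm

$$
\|w\|=\max\Big\{\frac{|w^{(1)}|}R,\ \max_{2\le k<r}\frac{R^{k-2}\,\|w^{(k)}\|}{\eta^4}\Big\}.
$$

**Lemma B.2.** *The following hold.*

1. *$\max_i|g_i|=O(\eta^7)$ and $\sum_ig_ig_i^\top\preceq(\lambda+o(1))I$.*
2. *$\|u\|=O(1)$, and $\sum_iL(u_i)^2=O(\|L\|^2/R^2)$ for every linear functional $L$ on $E$.*
3. *For sparse weights, $\|\sum_ic_iu_i\|=O(1)$ with overwhelming probability.*
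4. *If $X\sim p^*$ and $D=\sqrt N|X-x^*|$, then $\mathbb E[(1+D^2)\mathbf 1_{D>R}]\le e^{-R^2/8}$ for large $N$.*

*Proof.* (1) We have $|\nabla f_i(x_0)|\le|\nabla f_i(x^*)|+A\Lambda^2R/\sqrt N=O(\eta^7\sqrt N)$, which gives the first bound. For a unit vector $h$, Minkowski's inequality and (A3) with $k=2$ give

$$
\Big(\sum_i\langle h,g_i\rangle^2\Big)^{1/2}\le\|\hat H^{-1/2}J\hat H^{-1/2}\|^{1/2}+O(|x_0-x^*|)\le\sqrt\lambda+o(1).
$$

(2) Lemma B.1 gives $|g|=O(R)$ and $\|\nabla^2F(0)-I\|=O(\eta^5)$. With (6), this shows $\|u\|=O(1)$.

The dual unit ball of $E$ is the convex hull of the functionals

$$
w\mapsto\langle h,w^{(1)}\rangle/R\qquad\text{and}\qquad w\mapsto\eta^{-4}R^{k-2}\,w^{(k)}[h_1,\dots,h_k],
$$

where all the vectors are unit vectors. By convexity it suffices to bound $(\sum_iL(u_i)^2)^{1/2}$ for these. For the first kind it is $O(1/R)$ by (1). For the second it is $O(\eta^{-4}N^{-1/2})=O(1/R)$ by (5) and (6).

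(3) Recall that $\mathbb Ec_i=1$ and $|c_i|=O(1/\eta)$. We treat the blocks separately.

- In the first block, $\sum_i|g_i|^2=O(d)$. The Hoeffding variance parameter is thus $O(d/\eta^2)=O(\eta^2R^2)$, and the deviation is at most $R$ with overwhelming probability.
- In the second block, the parameter is $O(\Lambda^2/(\eta^2N))=O(\eta^{12})$. The deviation is at most $\eta^4$ with overwhelming probability.
- For $k\ge3$, (6) and Cauchy–Schwarz bound the contribution to the norm by $O(\eta^{-1}\eta^{5(k-2)}\eta^{-4})=O(1)$.

(4) Write $x=x^*+y/\sqrt N$. Everywhere, $f(x)-f(x^*)\le A|y|^2/2$. For $|y|\ge R$, (A2) and convexity give $f(x)-f(x^*)\ge R|y|/2$. The expectation is therefore at most

$$
A^{d/2}e^{-R^2/8}\int e^{-R|y|/4}\,dy\le e^{-R^2/8}\,(C\sqrt d/R)^d\le e^{-R^2/8}.\qquad∎
$$

## C Polynomial Statistics

A *polynomial map* between normed spaces is a formal sum $G(w)=\sum_jG_j[w,\dots,w]$ of multilinear terms. The terms may be constant and need not be symmetric. We define $\|G\|=\sum_j\|G_j\|$. For every map below, the degree and the number of terms are bounded independently of $N$.

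Multilinear expansion gives two rules. If $\|U\|$ and $\|\Delta\|$ are $O(1)$, then

$$
\|G\circ U\|=O(\|G\|),\qquad \|G\circ(U+\Delta)-G\circ U\|=O(\|G\|\,\|\Delta\|).\tag{7}
$$

In the second rule, the terms that contain no $\Delta$ are cancelled formally.

**Lemma C.1.** *Let $\ell\ge3$, and let $G:E\to\mathbb R^d$ satisfy $\|G\|=O(\eta^\ell R)$. Then $\mathrm{Poly}(G,\ell)$ draws $O(1)$ families of sparse weights, and its output is within negligible total variation distance of $\mathcal N(G(u),I)$.*

*Proof.* We use downward induction on $\ell$ and, for fixed $\ell$, induction on the degree. If $\ell\ge n$, then $|G(u)|=O(\eta^nR)$ is negligible, so returning $Z$ suffices. The constant case is exact. Consider the remaining case.

**Step 1:** We bound the two new maps. The map $G'$ has lower degree than $G$. By Lemma B.2(3), $\|G'\|=O(\eta^\ell R)$ with overwhelming probability.

For linear maps $B_1,B_2:E\to\mathbb R^d$, Lemma B.2(2) and Cauchy–Schwarz give

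$$
\Big\|\sum_ia_i(B_1u_i)(B_2u_i)^\top\Big\|=O\big(\eta^{-2}R^{-2}\|B_1\|\,\|B_2\|\big).
$$

Applying this to each pair of terms of $B$ shows that the matrix-valued polynomial $S$ has norm $O(\eta^{2\ell-2})$. When $|Z|\le R$, it follows that

$$
\|G''\|=O(\eta^{2\ell-2}R)=O(\eta^{\ell+1}R).
$$

**Step 2:** Condition on the weights and on $Z$, within these events. The two recursive calls use fresh randomness, and the induction hypothesis applies to both. Up to negligible total variation error, the output is therefore

$$
G_0+\big(G'(u)+Z+G''(u)+\sqrt2\,Z'\big)/\sqrt3 .
$$

Since $\|S(u)\|=O(\eta^4)$, the binomial series gives

$$
\big|Z+G''(u)-(I-3S(u))^{1/2}Z\big|=O(\eta^{4n}R).
$$

The independent Gaussian $Z'$ turns this negligible shift into a negligible total variation error.

**Step 3:** Put $v_i=\sqrt3\,B(u)u_i$. These vectors do not depend on the current weights, and

$$
G'(u)+(I-3S(u))^{1/2}Z
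$$

is exactly $\mathrm{Linear}(v_1,\dots,v_N)$. By Lemma B.2(2), $\|\sum_iv_iv_i^\top\|=O(\eta^{2\ell})$. Lemma A.2 thus applies with $\theta=1/4$ and $\beta=O(\eta^2)$, and its error is negligible.

We may therefore replace the last display by a draw from $\mathcal N(\sqrt3B(u)u,I)$. The output then has law $\mathcal N(G_0+B(u)u,I)=\mathcal N(G(u),I)$.

The shape of the recursion depends only on $\ell$, $n$ and the formal degree. The same induction therefore bounds the number of calls and of terms by constants. ∎

## D Proof of Theorem 4.1

When a vector $y\in\mathbb R^d$ is an argument of a polynomial map, we measure it by $|y|/R$. Product spaces carry the maximum norm. Let $\pi\propto e^{-F}$. By Lemmas B.1 and B.2(4), a draw from $\pi$ has Euclidean norm $O(R)$ with overwhelming probability.

**Lemma D.1.** *There is a polynomial map $G:E\times\mathbb R^d\to\mathbb R^d$, constructed from Gaussians $Z_1,\dots,Z_{n-1}$ alone, with the following properties.*

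1. *If all $|Z_j|\le R$, then $\|G\|=O(\eta^4R)$.*
2. *For an independent $Z$, the vector (4) can be coupled with a draw from $\pi$ so that their distance is negligible with overwhelming probability.*

*Proof.* **Step 1:** Write $\nabla F(y)=g+y+\phi(y)$. On any ball of radius $O(R)$ about the origin, (6) and Lemma B.1 show that $\phi$ is $O(\eta^5)$-Lipschitz. Define

$$
\mathcal T(w,y)=\sum_{k=2}^{r-1}\frac{w^{(k)}[y,\dots,y,\cdot\,]}{(k-1)!}.
$$

By the definition of the norm on $E$, $\|\mathcal T\|=O(\eta^4R)$. For $|y|=O(R)$, Taylor's theorem gives

$$
|\phi(y)-\mathcal T(u,y)|=O(\eta^{5(r-2)}R)=O(\eta^{5n}R).
$$

**Step 2:** The Hamiltonian trajectory with initial position $y$ and velocity $z$ solves

$$
y(t)=-g+(y+g)\cos t+z\sin t-\int_0^t\sin(t-s)\,\phi(y(s))\,ds.\tag{8}
$$

Let $\Phi(y,z)=y(\pi/2)$, the position after a quarter period. The flow preserves volume and energy. Hence $\Phi(Y^*,Z)\sim\pi$ whenever $Y^*\sim\pi$ is independent of $Z$.

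Because $\|\nabla^2F\|=O(1)$, Grönwall's inequality shows that trajectories with inputs of norm $O(R)$ stay within distance $O(R)$ of the origin. It also shows that they are $O(1)$-Lipschitz in $y$. After a quarter period the cosine term in (8) vanishes, so for such inputs

$$
|\Phi(y,z)-\Phi(y',z)|=O(\eta^5)\,|y-y'|.\tag{9}
$$

**Step 3:** In (8), replace $g$ by $w^{(1)}$ and $\phi$ by $\mathcal T(w,\cdot)$. Apply $n$ Picard iterations, starting from the expression without the integral. Call the resulting quarter-period position $\hat\Phi(w,y,z)$.

Each iterate is a sum of boundedly many multilinear terms, multiplied by explicit bounded functions of $t$. By (7), $\hat\Phi$ equals $-w^{(1)}+z$ plus a polynomial map of norm $O(\eta^4R)$.

At $w=u$, Step 1 shows that the uniform errors of the iterates obey $e_{j+1}=O(\eta^5e_j+\eta^{5n}R)$, with $e_0=O(R)$. Thus $|\hat\Phi(u,y,z)-\Phi(y,z)|=O(\eta^{5n}R)$ for inputs of norm $O(R)$.

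**Step 4:** Starting from $0$, apply $\hat\Phi(w,\cdot,\cdot)$ successively with velocities $Z_1,\dots,Z_{n-1},z$. Write the result as $-w^{(1)}+z+G(w,z)$. The first claim follows from (7).

For the second, apply the exact map $\Phi$ with the same velocities, starting from an independent draw from $\pi$. The result has law $\pi$. By (9) and Step 3, its distance from (4) is $O(\eta^{5n}R)$ with overwhelming probability. ∎

*Proof of Theorem 4.1.* Choose $\alpha'\in(\lambda/(1+\lambda),\alpha)$. Lemma A.1(i) supplies a main law with rate at most $\alpha'$ and $\lambda\,\mathbb Ea<1$.

**Step 1 (an ideal run).** Suppose that $y_0\sim\mathcal N(-g,\sigma_0^2I)$ exactly, and that each $y_j$ has conditional law exactly $\mathcal N(M_j(u),I)$ given the past. Then

$$
\zeta_0=(y_0+g)/\sigma_0,\qquad \zeta_j=y_j-M_j(u)\quad(1\le j\le n)
$$

are independent standard Gaussians, independent of $G$. Hence $Z:=s_n(u)=\sum_{j=0}^n\sigma_j\zeta_j$ is a standard Gaussian independent of $G$. The sum defining $Y$ telescopes:

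$$
Y=-g+Z+\Gamma_{n-1}(u)=-g+Z+G(u,\,Z-\sigma_n\zeta_n).
$$

With overwhelming probability, this differs from (4) by $O(\eta^nR)$. By Lemma D.1, $Y$ is then at negligible distance from a draw from $\pi$.

**Step 2 (the actual run).** In the ideal run, with overwhelming probability, $\|G\|=O(\eta^4R)$ and all $|\zeta_j|\le R$. We claim that on this event, with Euclidean norms on the values,

$$
\|s_j\|=O(R),\qquad\|s_j-s_{j-1}\|=O(\sigma_jR),\qquad\|M_j\|=O(\eta^3R).
$$

First, $|y_0|=O(R)$, so $\|s_0\|=O(R)$. By (7), $\|M_1\|=O(\eta^4R/\eta)$. Given the bound on $M_j$, we have $|y_j|=O(R)$, and the two bounds on $s_j$ follow. The second rule in (7) then gives

$$
\|M_{j+1}\|=O(\eta^4R\,\sigma_j/\sigma_{j+1})=O(\eta^3R).
$$

The bound on $M_j$ uses only the history before $y_j$ is drawn. On each such history, Lemma C.1 shows that $\mathrm{Poly}(M_j,3)$ has the ideal conditional law up to negligible error.

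For $y_0$, note that $\sigma_0\to1$. By Lemma B.2(1), Lemma A.2 applies with a constant $\theta>0$ and $\beta=O(\eta^7)$. Coupling the $n+1$ draws one at a time shows that the actual and ideal laws of $Y$ are at negligible total variation distance.

**Step 3 (the error bounds).** Adding $\sqrt{\epsilon_0}Z'$ to two vectors at distance $O(\epsilon_0)$ makes their laws $O(\sqrt{\epsilon_0})$-close in total variation.

Since $\mathbb E_\pi\nabla F=0$ and $\|\nabla^2F\|=O(1)$, the translate of $\pi$ by $h$ has relative entropy $O(|h|^2)$ with respect to $\pi$. By Pinsker's inequality, adding $\sqrt{\epsilon_0}Z'$ changes $\pi$ by $O(\sqrt{\epsilon_0d})$ in total variation. Before projection, the total variation error is therefore $O(\sqrt{\epsilon_0d})=O(N^{-2K-4})$.

By Lemma B.2(4), projecting $p^*$ onto $\mathcal X$ changes it negligibly in both metrics. Two laws on $\mathcal X$ satisfy $W_2\le AN\sqrt{\mathrm{TV}}$. Hence

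$$
\mathrm{TV}(p,p^*)=O(N^{-2K-4}),\qquad W_2(p,p^*)=O(N^{-K-1}).
$$

**Step 4 (the number of queries).** With overwhelming probability, the main weights require at most $(\alpha'+o(1))N$ gradients. Each of the $O(1)$ sparse families has $O(\eta N)$ nonzero members. It remains to show that each such member costs $O(1)$ queries.

Every term in every polynomial is a scalar multiple of a contraction of tensors along a tree of bounded size, with one free index. Each vertex is one of the following:

- an explicit vector;
- a block $w^{(k)}$ of the variable;
- a subsample tensor $\sum_ic_iu_i^{(k)}$ or $\sum_ia_i\,u_i^{(k)}\otimes u_i^{(l)}$.

Indeed, the terms of $\mathcal T$ have this form, and composition attaches trees to indices. Forming $G'$ replaces one $w$-vertex by a subsample tensor. Multiplying by $S(w)$ takes two trees, merges one $w$-vertex of each into a single subsample vertex, and attaches the input to the free index of the second. The result is again a tree.

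Algorithm 2 evaluates only terms that contain no $w$. We contract each from the leaves to the root. At a subsample vertex this requires, for each sampled $i$, at most two vectors of the form $\nabla^kF_i(0)[h_1,\dots,h_{k-1},\cdot\,]$ with $k<r$. Each is approximated by a mixed finite difference of $2^{k-1}$ gradients.

When all the Gaussians have norm at most $R$, every tensor and intermediate vector has norm $N^{O(1)}$. There are $O(1)$ contractions, so errors are amplified by at most $N^{O(1)}$. By (A3), a difference step $N^{-C}$ with a large enough constant $C$ therefore changes $Y$ negligibly, and Step 3 absorbs this change.

With overwhelming probability the total is at most $(\alpha'+o(1))N+O(\eta N\log^3N)\le\alpha N$. Enforcing the budget thus has negligible effect. ∎

## E Lower Bounds and the Exact Error Curve

*Proof of Theorem 4.2.* **Step 1 (upper bound).** Fix $\rho'>\max\{1,\rho(\alpha)\}$. By Lemma A.1(i), there is a weight law of rate below $\alpha$ with $\lambda\,\mathbb Ea<\rho'$. After the pilot stage, apply Algorithm 1 to $v_i=-g_i/\sqrt{\rho'}$ and multiply by $\sqrt{\rho'}$. By Lemma A.2, this produces $-g+\sqrt{\rho'}Z$ up to negligible total variation error.

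By Lemma D.1, a draw from $\pi$ lies within $O(\eta^4R)=o(\sqrt d)$ of $-g+Z$ with overwhelming probability. Return to the original coordinates and project onto $\mathcal X$. The exceptional events contribute $o(1/N)$, as in Step 3 above. Hence

$$
W_2(p,p^*)\le\sqrt{d/N}\,\big(\sqrt{\rho'}-1+o(1)\big).
$$

Now let $\rho'$ decrease to $\max\{1,\rho(\alpha)\}$.

**Step 2 (hard instances).** Suppose $\rho(\alpha)>1$, and choose $\lambda'<\lambda$ with $\lambda'(1-\alpha)/\alpha>1$. Let

$$
f_i(x)=\tfrac12|x-z_i|^2,\qquad z_i=\sqrt{\lambda'}\,(\theta+\xi_i),
$$

where $\theta,\xi_1,\dots,\xi_N$ are independent standard Gaussians. Take $\mathcal X$ to be the ball of radius $N/2$ about the origin. With $\bar z$ the mean of the $z_i$,

$$
p^*=\mathcal N(\bar z,I/N),\qquad H=NI,\qquad J\preceq\lambda'\sum_i\xi_i\xi_i^\top .
$$

With probability $1-o(1)$, we have $\|\sum_i\xi_i\xi_i^\top\|=(1+o(1))N$ and $|\theta|^2+\max_i|\xi_i|^2=O(d+\log N)$. So the event $\mathcal A$ that $f$ is admissible has probability $1-o(1)$.

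**Step 3 (what the algorithm knows).** We may assume that the algorithm reads exactly $T=\lfloor\alpha N\rfloor$ distinct points. Given its transcript and internal randomness, $\theta$ is Gaussian with covariance $I/(T+1)$, and the unread $\xi_i$ remain independent standard Gaussians. Therefore $\sqrt N\bar z$ is conditionally Gaussian with covariance $\rho_NI$, where

$$
\rho_N=\lambda'\Big(\frac{(N-T)^2}{N(T+1)}+\frac{N-T}N\Big)\longrightarrow\lambda'\,\frac{1-\alpha}\alpha .
$$

Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. Hence the output $X$ satisfies

$$
\mathbb P\big(\sqrt N|X-\bar z|\le t\big)\le\mathbb P\big(\sqrt{\rho_N}\,|Z|\le t\big)\qquad\text{for all }t\ge0.\tag{10}
$$

This inequality holds for every $\alpha\in(0,1)$.

**Step 4 (the two metrics).** By (10) and uniform integrability of $|Z|^2/d$,

$$
\mathbb E\big[N|X-\bar z|^2\mathbf 1_{\mathcal A}\big]\ge(1-o(1))\,\rho_Nd .
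$$

By the triangle inequality for $W_2$, the left side is at most $(\sqrt d+\sqrt N\sup_fW_2(p,p^*))^2$. Letting $\lambda'$ increase to $\lambda$ gives the Wasserstein lower bound.

For total variation, compare the masses that $p$ and $p^*$ give to $\{x:N|x-\bar z|^2\le d\sqrt{\rho_N}\}$, and average over the data. By (10),

$$
\sup_f\mathrm{TV}(p,p^*)\ge\mathbb P\big(\rho_N^{-1/2}<|Z|^2/d\le\rho_N^{1/2}\big)-o(1).
$$

Since $\lim\rho_N>1$, this is bounded away from zero uniformly in $d$, and it tends to one if $d\to\infty$. ∎

*Proof of Theorem 4.3.* Let $m_N$ be the full posterior mean. We may assume that exactly $T$ points are read. Given $\theta$, these points are i.i.d., even if their indices are chosen adaptively. So the conditional mean $\hat m$ of $\theta$ given the transcript and internal randomness has risk $\mathcal R_T$.

By the tower property, $\hat m$ is also the conditional mean of $m_N$. Therefore

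$$
\mathbb E|X-m_N|^2\ge\mathbb E|\hat m-m_N|^2=\mathcal R_T-\mathcal R_N .
$$

The triangle inequality for $W_2$ and Minkowski's inequality give

$$
(\mathbb E|X-m_N|^2)^{1/2}\le\sqrt{\mathcal R_N}+(\mathbb E\,W_2^2(p,p^*))^{1/2}.
$$

Combining the two displays proves the claim. ∎

*Proof of Corollary 4.4.* Apply Theorem 4.1 to the components $(x_1,\dots,x_k)\mapsto\sum_jf_i(x_j)$, with the set $\mathcal X^k$. They are admissible with a larger $A$ and with $k\lambda$ in place of $\lambda$, because

$$
\mathbf 1\mathbf 1^\top\otimes J\preceq k\lambda\,(I_k\otimes H).
$$

Run the pilot once for $f$, and use the same $x_0$ and $\hat H$ in all $k$ blocks. Each main-stage gradient then costs one query to $f_i$. Each of the other $o(N)$ gradients costs $k$ queries.

Conversely, on the hard instances above, the average of $k$ independent draws has law $\mathcal N(\bar z,I/(kN))$. The average of the algorithm's $k$ outputs satisfies (10). If $k\rho(\alpha)>1$, choose $\lambda'<\lambda$ with $\lim k\rho_N>1$. Step 4 then applies with $k\rho_N$ in place of $\rho_N$. ∎

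*Proof of Proposition 4.5.* Let $e_1,\dots,e_N$ be the standard basis, and let $\varepsilon_i$ be independent uniform signs. Set $f_i(x)=\frac12|x-\sqrt N\varepsilon_ie_i|^2$. Then

$$
H=NI,\qquad J=NI-\varepsilon\varepsilon^\top\preceq H,\qquad p^*=\mathcal N(\varepsilon/\sqrt N,\ I/N).
$$

Consider $Q(x)=N^{-1}\sum_i\varepsilon_i\operatorname{sign}(x_i)$. Under $p^*$, it has variance at most $1/N$ and mean $\mathbb P(|\mathcal N(0,1)|\le1)>0.682$.

Under the algorithm's output law, the indices that were read contribute at most $0.68$. Given the transcript and the output, the unread signs are independent and uniform, so their contribution has mean zero and variance at most $1/N$.

By Chebyshev's inequality, the event $Q>0.681$ has probability $1-o(1)$ under $p^*$. Its probability under $p$, averaged over $\varepsilon$, is $o(1)$. ∎
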